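\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Est}{\mathsf{WalkEstimate}}

\title{The Optimal Length--Accuracy Tradeoff for\\ Total Variation Distance Estimation in Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

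\begin{document}
\maketitle

\begin{abstract}
How many next-token samples are needed to estimate the total variation (TV) distance between two length-$n$ autoregressive models to additive error $\eps$? When next-token supports have size at most $K$, Price, Tian, Xun and Zhu proved that the answer lies between $\widetilde\Omega(nK/\eps^2)$ and $\widetilde O(n^2K/\eps^2)$. We show that, up to logarithmic factors, it is
\[
\frac{nK}{\eps^2}\cdot\min\bigl\{n,\ e^{\Theta(1/\eps)}\bigr\}.
\]
\begin{itemize}
\item Our main result is an estimator that uses $e^{O(1/\eps)}\,nK\log^2 n$ queries. It is nearly linear in $n$ throughout the range $\eps\gg1/\log n$.
\item The exponent $1/\eps$ is optimal, and this range cannot be enlarged.
\end{itemize}
Sampling from exponential tilts and extrapolating leads to the exponent $1/\eps^2$. To reach $1/\eps$, we show that whenever the law of the log-likelihood ratio is too peaked to be smoothed, its peaks reveal the increments of the ratio. This yields control variates, which we improve recursively.
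\end{abstract}

\section{Introduction}

Two deployments of one language model need not generate text from the same distribution. The TV distance between them is the largest amount by which the probability of any outcome can differ, so it is a natural quantity to audit. An auditor, however, may only be able to submit a prefix and observe one sampled token.

Price, Tian, Xun and Zhu \cite{PTXZ} estimate the TV distance in this setting with a number of queries quadratic in the sequence length $n$. Their lower bound is linear in $n$, and they ask whether either bound can be improved. Their estimator, like earlier ones, is built from estimates of the probabilities of individual sequences, a task that requires $\Omega(n^2)$ queries \cite{Adar}. We show that the dependence on $n$ changes with the accuracy, and we determine the whole tradeoff.

\subsection{Our results}

Let $\pi,\mu$ be distributions on $\Sigma^n$ whose next-token distributions have support size at most $K$. Write $Q(n,K,\eps)$ for the number of prefix samples needed to estimate $\TV(\pi,\mu)$ within $\eps$ with probability $\frac9{10}$. Theorem~1 of \cite{PTXZ} states that $Q$ is $O(\frac{n^2K}{\eps^2}\log^2\frac1\eps)$ and $\Omega(\frac{nK}{\eps^2\log K})$.

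\paragraph{Upper bound.} Our main result replaces one factor of $n$ by a function of $\eps$.

\begin{theorem}[Informal, cf.\ Theorem~\ref{thm:upper}]\label{thm:intro-upper}
$Q(n,K,\eps)\le e^{O(1/\eps)}\,nK\log^2 n$.
\end{theorem}

The proof writes $1-\TV(\pi,\mu)$ as a weighted average of $e^{-|L|}$, where $L$ is half the log-likelihood ratio of a random sequence. We cannot afford to evaluate $L$, but we can sample from exponential tilts of its unobserved part. Extrapolating from real to imaginary tilts gives the Fourier transform of its law up to frequency $\omega$, at cost $e^{O(\omega^2)}$. Because $e^{-|x|}$ has a kink at zero, a worst-case law needs $\omega\approx1/\eps$. This approach therefore stops at $e^{O(1/\eps^2)}$.

The new ingredient is a way to manage with $\omega\approx1/\sqrt\eps$. Along a sampled sequence, we estimate at this resolution the conditional density of the part of $L$ that is still to come. If that density is ever bounded by a constant, the kink causes error only $O(\omega^{-2})=O(\eps)$. Otherwise the density has a tall peak at every step, and the motion of the peak shows the increments of $L$. Subtracting these readings shrinks the unobserved part by a constant factor, and we recurse.

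\paragraph{Lower bound.} The exponential dependence is necessary until the quadratic bound takes over.

\begin{theorem}[Informal, cf.\ Theorem~\ref{thm:lower}]\label{thm:intro-lower}
$Q(n,K,\eps)=\widetilde\Omega\bigl(\frac{nK}{\eps^2}\min\{n,e^{c/\eps}\}\bigr)$ for a universal $c>0$.
\end{theorem}

The hard instances attach to each long prefix a label that depends periodically on its log-likelihood ratio. The phase of this dependence affects the TV distance, but exponentially many labels must be read to learn it. Table~\ref{tab} compares the bounds. Since $Q$ is monotone in $\eps$, they have the following consequence.

\begin{corollary}
Let $2\le K\le n^{O(1)}$ and $\eps=\eps(n)$. Then $Q(n,K,\eps)\le Kn^{1+o(1)}$ if and only if $\eps\log n\to\infty$.
\end{corollary}

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
\textbf{Accuracy}&\textbf{Prior upper}&\textbf{Prior lower}&\textbf{Complexity}\\
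\midrule
$\eps\gg1/\log n$&$n^2K$&$nK$&$n^{1+o(1)}K$\\
$\eps=a/\log n$, $a$ a large constant&$n^2K$&$nK$&$n^{1+\Theta(1/a)}K$\\
$\eps\le c/\log n$&$n^2K/\eps^2$&$nK/\eps^2$&$n^2K/\eps^2$\\
\bottomrule
\end{tabular}
\caption{Prefix samples needed for TV estimation, ignoring logarithms. The prior bounds, including the upper bound used in the last row, are from \cite{PTXZ}.}
\label{tab}
\end{table}

\subsection{Related work}

\textbf{TV estimation under conditional access.}
The closest work is \cite{PTXZ}, from which we take the problem and the rare-escape device used in Lemma~\ref{lem:gadget}. It improved on the cubic estimator of Kumar, Meel and Pote \cite{KMP} and on Adar's $O(n^2/\eps^4)$ bound for binary alphabets \cite{Adar}. For the easier task of testing whether $\pi=\mu$, Adar, Fischer and Levi \cite{AFL} obtain $\widetilde O(n/\eps^2)$ queries on $\{0,1\}^n$, by applying Levin's work-balancing method to per-token $\chi^2$ divergences. Lemma~\ref{lem:second} is an estimation version of their idea, and is also related to precision sampling \cite{AKO}.

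\textbf{Tools from other areas.}
Replacing an absolute value by a trigonometric or polynomial approximation is standard in functional estimation \cite{LNS,CL}, as is polynomial extrapolation of analytic functions \cite{DT}. Martingale control variates are a known tool in simulation \cite{HG}, and Lemma~\ref{lem:energy} is a truncated square-function estimate in the style of Burkholder \cite{Bur}. Our lower bound uses moment matching as in \cite{VV,WY,JHW}. It resembles non-reconstruction arguments on trees \cite{EKPS,PS}, with the contraction supplied by the classical Cole--Hopf transform.

\section{Preliminaries}

Section~\ref{ssec:notation} sets conventions, Section~\ref{ssec:oracles} describes two oracles, and Section~\ref{ssec:tv} gives the formula for TV that we estimate.

\subsection{Notation}\label{ssec:notation}

The letters $C,c$ denote positive universal constants that may change between occurrences. We assume that $n,K\ge2$ and that $\eps$ is below a small universal constant. The symbol $\poly$ always means $\eps^{-O(1)}$. We write $a\wedge b=\min(a,b)$, and $\clip_a$ for projection onto $[-a,a]$. The next-token distributions at a prefix $v$ are $\pi_v$ and $\mu_v$.

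\subsection{Oracle definitions}\label{ssec:oracles}

\begin{definition}[Prefix sampler oracle]
A query names one of $\pi,\mu$ and a prefix $v\in\Sigma^{<n}$. The answer is an independent token drawn from $\pi_v$ or $\mu_v$, respectively.
\end{definition}

At a prefix of probability zero, the oracle may use any fixed distribution with support size at most $K$. An error symbol can be read as a fixed token.

\begin{problem}[TV estimation]\label{prob}
Using prefix sampler queries, output a number within $\eps$ of $\TV(\pi,\mu)$ with probability at least $\frac9{10}$.
\end{problem}

Our algorithm passes through the following model, which involves neither $n$ nor $K$. Fix $h:=\eps^3$. A function or event is \emph{known} if the algorithm can evaluate it from a state without queries.

\begin{definition}[Hidden walk and tilted oracle]
A \emph{hidden walk} consists of:
\begin{itemize}
\item a Markov chain $V_0,\dots,V_m$ with $m\le\poly$, fixed $V_0$ and unknown kernel $P$, in which each state records all earlier states;
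\item an unknown function $\Delta$ of the state, with $|\Delta|\le h$;
\item a known function $U$ of $V_m$, with $|U|\le\poly$.
\end{itemize}
Put $\Delta_j=\Delta(V_j)$, $S_j=\Delta_1+\dots+\Delta_j$ and $L=U+S_m$. A \emph{tilted query} names a previously seen non-final state $v$ and a real $t$ with $|t|\le1/h$. It returns a state from the sub-probability measure $\frac14e^{t\Delta(v')}P(v,\mathrm dv')$, and fails with the remaining probability.
\end{definition}

\subsection{Properties of TV distance}\label{ssec:tv}

Let $M$ be the autoregressive law with next-token distributions $M_v=\frac12(\pi_v+\mu_v)$. For $a$ in the support of $M_v$, set
\[
z_v(a)=\frac{\pi_v(a)-\mu_v(a)}{\pi_v(a)+\mu_v(a)},\qquad\text{so that}\qquad\E_{a\sim M_v}z_v(a)=0.
\]
For a sequence $x$, a position $i$ and $v=x_{1:i-1}$, define
\[
z_i=z_v(x_i),\qquad q_i=\E_{a\sim M_v}z_v(a)^2,\qquad c_i=z_i^2+q_i.
\]

\begin{lemma}\label{lem:rep}
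Let $B=\prod_i\sqrt{1-z_i^2}$ and $\ell=\sum_i\artanh z_i$, and read $Be^{-|\ell|}$ as $0$ if $B=0$. Then
\[
1-\TV(\pi,\mu)=\E_M\bigl[Be^{-|\ell|}\bigr],\qquad \E_M\bigl[Be^{\frac15\sum_ic_i}\bigr]\le1.
\]
\end{lemma}

\begin{proof}
We have $\pi(x)=M(x)\prod_i(1+z_i)$ and $\mu(x)=M(x)\prod_i(1-z_i)$. Hence $\pi(x)\wedge\mu(x)=M(x)Be^{-|\ell|}$, and summing over $x$ proves the identity. Next, $\sqrt{1-z^2}\,e^{z^2/5}\le e^{-0.3z^2}\le1-z^2/5$ on $[-1,1]$. Thus each factor $\sqrt{1-z_i^2}\,e^{c_i/5}$ has conditional mean at most $(1-q_i/5)e^{q_i/5}\le1$.
\end{proof}

Write $f(x)=e^{-|x|}$. The error made by discarding its high frequencies is concentrated near zero.

\begin{lemma}\label{lem:smooth}
For every $\omega>0$ there are an even probability density $F_\omega$ and a real function $f_\omega(x)=\int_{-\omega}^\omega w_\omega(u)e^{\im ux}\,\mathrm du$, with $\|w_\omega\|_1\le1$, that have the following properties. The Fourier transform of $F_\omega$ vanishes outside $[-\omega,\omega]$, the function $\log F_\omega$ is $3\omega$-Lipschitz, and
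\[
|f(x)-f_\omega(x)|\le\min\bigl\{1,\ C/\omega,\ CF_\omega(x)/\omega^2\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $F_\omega(x)=\omega F(\omega x)$, where $F(x)\propto(\cosh1-\cos x)/(1+x^2)$. The transform of $F$ is proportional to $2\cosh(1)e^{-|u|}-e^{-|u-1|}-e^{-|u+1|}$, which is zero for $|u|\ge1$. Also $F(x)\ge c/(1+x^2)$ and $|(\log F)'|\le1+(\cosh1-1)^{-1}\le3$.

We have $f(x)=\int w(u)e^{\im ux}\,\mathrm du$, where $w$ is the Cauchy density. Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Set $w_\omega(u)=w(u)\chi(u/\omega)$ and $r=w-w_\omega$. Since $|w^{(k)}(u)|\le C|u|^{-2-k}$ for $k\le2$, we get $\|r\|_1\le1\wedge(C/\omega)$ and $\|r''\|_1\le C/\omega^3$. Finally, $|f(x)-f_\omega(x)|\le\min\{\|r\|_1,\|r''\|_1/x^2\}$ by integration by parts.
\end{proof}

\section{Estimation via Tilted Queries}\label{sec:tilt}

In this section we estimate $\E[\ind_\cE f(L)]$ for a known event $\cE$ in a hidden walk. Section~\ref{ssec:extrap} gives the basic estimator, Section~\ref{ssec:align} constructs control variates, and Section~\ref{ssec:rec} combines the two. Query counts inside the section's lemmas are expectations, and hold from every starting state. We use three conventions.

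\textbf{Labels.} Whenever a state is generated, we may run a fixed procedure on it, with fresh queries, and append the output to the state as a \emph{label}. The label of $V_0$ is generated once and then fixed. The labeled chain is again a hidden walk, with the same $L$. A tilted query to it costs one tilted query to the old walk and at most one run of the procedure. Given the old state at time $j$, the labels up to time $j$ are independent of the old walk's future. Labeling therefore changes none of its conditional laws.

\textbf{Accuracy.} All estimates are derived from averages of bounded variables. We take $\eps^{-2}$ times as many samples as constant confidence requires, so each average misses its stated accuracy with probability $e^{-\Omega(\eps^{-2})}$. We analyze an \emph{ideal execution}, in which any average that misses is replaced by its expectation. In it, all estimates, including those stored in labels, are always accurate. We return to the real execution in Theorem~\ref{thm:walk}.

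\textbf{Predictors.} A \emph{predictor} is a known function $y$ of the state with $|y|\le h$. Its \emph{residuals} are $\xi_j=\Delta_j-y(V_j)$. A known event $\cE$ has \emph{width} $s$ with respect to $y$ if
\[
\sum_{j=1}^m\Var[\xi_j\mid V_{j-1}]\le s^2\qquad\text{on }\cE.
\]
Suppose we make a tilted query at $V_{j-1}$ and keep the answer $v'$ with probability $e^{-ty(v')-1}$. This succeeds with probability $\frac1{4e}\E[e^{t\xi_j}\mid V_{j-1}]\ge c$. On success, it samples the kernel $P_t$ proportional to $e^{t\xi_j}P$. So we can sample from $P_t$ with $O(1)$ queries, and estimate $\E[e^{t\xi_j}\mid V_{j-1}]$ within $\delta$ with $\poly\cdot\delta^{-2}$ queries. Finite differences at $t=0$ then give the conditional mean and variance of $\xi_j$ within $\delta$, with $\poly\cdot\delta^{-O(1)}$ queries.

\subsection{Extrapolation estimator}\label{ssec:extrap}

\begin{lemma}\label{lem:extrap}
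Let $\cE$ have width $s$, let $1/s\le\omega\le1/(40h)$, and let $1/\poly\le\delta\le1$. For any state $v$ at time $j$, the function
\[
H_v(u)=\E\bigl[\ind_\cE\,e^{\im u(L-S_j)}\mid V_j=v\bigr]
\]
can be estimated within $\delta$, uniformly on $[-\omega,\omega]$, with $\poly\cdot e^{O(\omega^2s^2)}$ tilted queries.
\end{lemma}

\begin{proof}
Since $|L-S_j|\le\poly$, the function $H_v$ is $\poly$-Lipschitz. Using a grid, it suffices to treat one $u$. For $i>j$, label $V_{i-1}$ with an estimate $e_i$ of $\E[\xi_i\mid V_{i-1}]$, accurate to $s/m$. Then $L-S_j=X+Y$, where
\[
X=\sum_{i>j}(\xi_i-e_i),\qquad Y=U+\sum_{i>j}(y(V_i)+e_i),
\]
and $Y$ is known. The entire function $G(t)=\E[\ind_\cE e^{\im uY}e^{tX}\mid V_j=v]$ satisfies $G(\im u)=H_v(u)$.

Let $t$ be real with $|t|\le10\omega$, and put $Z_i=\E[e^{t(\xi_i-e_i)}\mid V_{i-1}]$. The centered residual is at most $4h$ in absolute value, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence $Z_i\le\exp(|t|s/m+t^2\Var[\xi_i\mid V_{i-1}])$, and on $\cE$,
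\[
\prod_{i>j}Z_i\le\Gamma:=e^{110\omega^2s^2}.
\]
If $\E_t$ refers to the chain run from $v$ with kernel $P_t$, a change of measure gives
\begin{equation}\label{eq:G}
G(t)=\E_t\Bigl[\ind_\cE\,e^{\im uY}\prod_{i>j}Z_i\Bigr],\qquad \E[\ind_\cE e^{tX}\mid V_j=v]\le\Gamma.
\end{equation}
The inequality, applied to real parts, shows that $|G(t)|\le\Gamma$ for all complex $|t|\le10\omega$. The identity lets us estimate $G$ at real points within any $\delta'\le1$, using $\poly\cdot(\Gamma/\delta')^{O(1)}$ queries. Indeed, we sample paths from $P_t$, estimate each $Z_i$ to relative error $c\delta'/(m\Gamma)$, and average.

Interpolate $G$ by a polynomial of degree $d$ at $d+1$ equally spaced points of $[-\omega,\omega]$, including the endpoints. By Hermite's remainder formula on the circle $|t|=10\omega$, the error at $\im u$ is at most $\frac{10}9\Gamma(2/9)^{d+1}$. The absolute values of the Lagrange basis polynomials at $\im u$ sum to at most
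\[
\sum_{k=0}^d\frac{(2\omega)^d}{(2\omega/d)^d\,k!\,(d-k)!}\le(2e)^d.
\]
So it suffices to take $d=O(\log(\Gamma/\delta))$ and $\delta'=\frac12\delta(2e)^{-d}$.
\end{proof}

Since $\E[\ind_\cE f_\omega(L)]=\int w_\omega(u)H_{V_0}(u)\,\mathrm du$, we can estimate this quantity at the same cost.

\subsection{Variance reduction through alignment}\label{ssec:align}

We need two facts about densities truncated at height $D$. A martingale of such densities changes little in total, while a density that reaches height $D$ changes quickly under translation.

\begin{lemma}\label{lem:energy}
Let $\rho_0,\dots,\rho_m$ be random probability densities on $\mathbb R$ such that $(\rho_j(x))_j$ is a martingale for every $x$. Then
\[
\E\sum_j\|\rho_j\wedge D-\rho_{j-1}\wedge D\|_2^2\le2D.
\]
\end{lemma}

\begin{proof}
The function $\Psi(a)=\int_0^a(x\wedge D)\,\mathrm dx$ is convex with a $1$-Lipschitz derivative, so
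\[
\Psi(b)-\Psi(a)-\Psi'(a)(b-a)\ge\tfrac12(b\wedge D-a\wedge D)^2.
\]
Put $a=\rho_{j-1}(x)$ and $b=\rho_j(x)$, take expectations, and sum over $j$. The linear terms vanish, and the rest telescopes to at most $\E\Psi(\rho_m(x))\le D\,\E\rho_m(x)$. Now integrate over $x$.
\end{proof}

\begin{lemma}\label{lem:rigid}
If $0\le g\le D$, $\int g\le1$, and $g=D$ on an interval of length $|a|$, then $\|g(\cdot+a)-g\|_2\ge D^{3/2}|a|$.
\end{lemma}

\begin{proof}
We may take $a>0$ and write the interval as $[x_0,x_0+a]$. The function $g(\cdot+a)^2-g^2$ has integral $D^2a$ over $(-\infty,x_0]$ and integral $-D^2a$ over $[x_0,\infty)$. By Cauchy--Schwarz and $\|g\|_2\le\sqrt D$,
\[
2D^2a\le\|g(\cdot+a)^2-g^2\|_1\le2\sqrt D\,\|g(\cdot+a)-g\|_2.\qedhere
\]
\end{proof}

The next lemma is the main step. Its cost is exponential in $R=ps/\alpha$, whereas a direct use of Lemma~\ref{lem:extrap} for error $\alpha$ would be exponential in $R^2$.

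\begin{lemma}\label{lem:split}
Let $\cE$ have width $s=\Omega(\eps^2)$ and probability at most $p$. Let $\eps^4\le\alpha<p$, and suppose that $R=ps/\alpha$ satisfies $1\le R=O(1/\eps)$. Using labels that cost $\poly\cdot e^{O(R)}$ queries each, we can partition $\cE$ into known events $\cE_0,\cE_1,\cE_2$ such that:
\begin{enumerate}
\item[(a)] $\E[\ind_{\cE_0}f(L)]$ can be estimated within $\alpha/3$ with $\poly\cdot e^{O(R)}$ queries;
\item[(b)] $\cE_1$ has width $s/10$ with respect to a new predictor $y'$;
\item[(c)] $\Pr(\cE_2)\le p/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a large constant $C_0$, set
\[
\omega=C_0\sqrt R/s,\qquad D=600/s,\qquad\delta=\min\bigl\{D,\sqrt{D/(32m)}\bigr\}.
\]
Then $\omega h=O(\sqrt\eps)$. Also $\delta\ge1/\poly$, because $s\le R$. For a state $v$ at time $j$, let $p_v=\Pr(\cE\mid V_j=v)$. When $p_v>0$, define the probability density
\[
\nu_v(x)=\E\bigl[F_\omega(x-(L-S_j))\mid V_j=v,\ \cE\bigr].
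\]

\emph{Classifying states.} Estimate $p_v$ within $\alpha/100$, and call $v$ \emph{rare} if the estimate is at most $\alpha/50$. If $v$ is not rare, then $p_v\ge\alpha/100$. The Fourier transform of $\nu_v$ is that of $F_\omega$ multiplied by $H_v(u)/H_v(0)$. So Lemma~\ref{lem:extrap}, Fourier inversion and Plancherel's identity give a real function $\widehat\nu_v$ within $\delta$ of $\nu_v$ in both $L^\infty$ and $L^2$. Call a non-rare state \emph{flat} if $\sup\widehat\nu_v\le3D$, and \emph{peaked} otherwise. Store the class and $\widehat\nu_v$ as a label.

A rare state has $p_v\le0.03\alpha$, and a flat state has $\nu_v\le4D$. A peaked state has $\sup\nu_v>2D$. Since $\log\nu_v$ is $3\omega$-Lipschitz, a peaked state has $\nu_v\ge D$ on an interval of length $2h$.

\emph{Proof of (a).} Let $\cE_0$ be the part of $\cE$ on which some state is not peaked, and let $V_T$ be the first such state. Conditioning on $V_T$ and applying Lemma~\ref{lem:smooth},
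\begin{align*}
\E\bigl[\ind_{\cE_0}|f-f_\omega|(L)\bigr]
&\le\E[p_{V_T};V_T\text{ rare}]+\frac C{\omega^2}\,\E[p_{V_T}\nu_{V_T}(-S_T);V_T\text{ flat}]\\
&\le0.03\alpha+\frac{4CDp}{\omega^2}=\Bigl(0.03+\frac{2400C}{C_0^2}\Bigr)\alpha\le\frac\alpha6.
\end{align*}
The event $\cE_0$ has width $s$. Lemma~\ref{lem:extrap}, applied to the labeled walk, estimates $\E[\ind_{\cE_0}f_\omega(L)]$ within $\alpha/6$.

\emph{The new predictor.} Put $g_j=\nu_{V_j}\wedge D$ and $\widehat g_j=\widehat\nu_{V_j}\wedge D$. If $V_{j-1}$ and $V_j$ are both peaked, choose
\[
y'(V_j)\in\operatorname*{arg\,min}_{|a|\le h}\|\widehat g_j(\cdot-a)-\widehat g_{j-1}\|_2.
\]
Otherwise let $y'(V_j)=0$. Write $\xi_j'=\Delta_j-y'(V_j)$.

Under $\Pr(\cdot\mid\cE)$, the densities $\rho_j(x)=\nu_{V_j}(x-S_j)=\E[F_\omega(x-L)\mid V_j,\cE]$ form a martingale. Let
\[
d_j=\|\rho_j\wedge D-\rho_{j-1}\wedge D\|_2=\|g_j(\cdot-\Delta_j)-g_{j-1}\|_2.
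\]
On $\cE\setminus\cE_0$, comparing $y'(V_j)$ with the feasible shift $\Delta_j$ gives $\|g_j(\cdot-y'(V_j))-g_{j-1}\|_2\le d_j+4\delta$. Lemma~\ref{lem:rigid} and the triangle inequality now yield
\[
D^{3/2}|\xi_j'|\le\|g_j(\cdot-y'(V_j))-g_j(\cdot-\Delta_j)\|_2\le2d_j+4\delta.
\]
By Lemma~\ref{lem:energy}, $\E[\sum_jd_j^2\mid\cE]\le2D$. Therefore
\begin{equation}\label{eq:resid}
\E\Bigl[\ind_{\cE\setminus\cE_0}\sum_j(\xi_j')^2\Bigr]\le\frac{p\,(16D+32m\delta^2)}{D^3}\le\frac{17p}{D^2}.
\end{equation}

\emph{Proof of (b).} Give each $V_{j-1}$ a second label: an estimate of $\Var[\xi_j'\mid V_{j-1}]$ within $s^2/(400m)$. This takes $\poly$ queries to the once-labeled walk. Let $\cE_1$ be the part of $\cE\setminus\cE_0$ on which these estimates sum to at most $3s^2/400$. It has width $s/10$ with respect to $y'$.

\emph{Proof of (c).} Let $\cE_2$ be the rest of $\cE$, and put $a=s^2/800$. On $\cE_2$ we have $\sum_j\E[(\xi_j')^2\mid V_{j-1}]>4a$. Since $(\xi_j')^2\le4h^2$, and $e^{-x}\le1-x/2$ on $[0,1]$,
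\[
\E\exp\Bigl(\frac1{4h^2}\sum_j\Bigl(\tfrac12\E[(\xi_j')^2\mid V_{j-1}]-(\xi_j')^2\Bigr)\Bigr)\le1.
\]
Split $\cE_2$ according to whether $\sum_j(\xi_j')^2>a$. Markov's inequality, applied to \eqref{eq:resid} and to the last display, gives
\[
\Pr(\cE_2)\le\frac{17p}{D^2a}+e^{-a/(4h^2)}\le\frac p{20}+e^{-\Omega(\eps^{-2})}\le\frac p{10}.\qedhere
\]
\end{proof}

\subsection{Recursive estimator}\label{ssec:rec}

For each of $\cE_1$ and $\cE_2$, the product $ps$ has dropped by a factor of ten. Algorithm~\ref{alg} gives each of them a third of the error budget.

\begin{algorithm}[h]
\caption{$\Est(\cE,y,p,s,\alpha)$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{if} $p\le\alpha$ \textbf{then return} $0$
\State \textbf{if} $ps\le\alpha$ \textbf{then return} an estimate of $\E[\ind_\cE f_{C_0/s}(L)]$ within $\alpha/2$ \Comment{Lemma~\ref{lem:extrap}}
\State Pass to the labeled walk of Lemma~\ref{lem:split}, with events $\cE_0,\cE_1,\cE_2$ and predictor $y'$
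\State $I_0\gets$ an estimate of $\E[\ind_{\cE_0}f(L)]$ within $\alpha/3$
\State $I_1\gets\Est(\cE_1,y',p,s/10,\alpha/3)$
\State $I_2\gets\Est(\cE_2,y,p/10,s,\alpha/3)$
\State \Return $I_0+I_1+I_2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:walk}
Let $\cE$ have width $s\ge1$ and probability at most $p$. If $\alpha\ge\eps^2$ and $ps/\alpha=O(1/\eps)$, then $\E[\ind_\cE f(L)]$ can be estimated within $\alpha$, with probability $1-\eps$, using $e^{O(1/\eps)}$ tilted queries.
\end{theorem}

\begin{proof}
Let $R_0=ps/\alpha$. Every call of Algorithm~\ref{alg} at depth $i$ has ratio $R_i=(3/10)^iR_0$, and the recursion stops once $R_i\le1$. So every depth reached satisfies $(10/3)^i=O(1/\eps)$. It follows that all widths are $\Omega(\eps^2)$ and all error budgets are $\Omega(\eps^3)$. Hence Lemmas~\ref{lem:extrap} and~\ref{lem:split} apply throughout.

Line~1 is correct because $0\le f\le1$. In line~2, the smoothing error is at most $Cps/C_0\le\alpha/2$. By induction, the ideal execution is correct.

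Let $N_i$ bound the expected number of queries that a call at depth $i$ makes to its own walk. A query to the labeled walk costs $\poly\cdot e^{O(R_i)}$ such queries, so
\[
N_i\le\poly\cdot e^{O(R_i)}\,(1+2N_{i+1}).
\]
The constants do not depend on $i$. Thus $\log N_0=O(\sum_iR_i+\log^2\frac1\eps)=O(1/\eps)$.

The same recursion bounds the expected number of averages formed. The real and ideal executions therefore differ with probability at most $e^{O(1/\eps)-\Omega(\eps^{-2})}\le\eps/2$. Stopping after $2N_0/\eps$ queries adds failure probability at most $\eps/2$.
\end{proof}

\section{TV Estimation via Prefix Sampler Queries}

We now return to Problem~\ref{prob}. Section~\ref{ssec:second} shows that sums of second-order functions of the $z_i$ are cheap to estimate. Section~\ref{ssec:construct} uses this to build a hidden walk and simulate its oracle. Section~\ref{ssec:lower} proves the lower bound.

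\subsection{Second-order estimates}\label{ssec:second}

Fix a prefix $v$ and a token $a$ with $M_v(a)>0$. Query $\pi$ or $\mu$ at $v$, chosen by a fair coin each time, until the answer is $a$. Report $+1$ if the last query went to $\pi$, and $-1$ otherwise. This produces a random sign with mean $z_v(a)$ at expected cost $1/M_v(a)$. If $a$ was drawn from a law bounded by $3M_v$, the expected cost is at most $6K$.

\begin{lemma}\label{lem:second}
Let $\varphi\in C^2[-1,1]$ satisfy $\varphi(0)=\varphi'(0)=0$ and $|\varphi''|\le1$, and let $0<\gamma\le\frac14$. From an expected $O(\gamma^{-3}\log^2(n/\gamma))$ independent signs of mean $z$, we can estimate $\varphi(z)$ with bias and mean squared error both $O(\gamma(z^2+1/n))$.
\end{lemma}

\begin{proof}
Let $a$ range over the powers of two in $[\sqrt{\gamma/n},1]$, and set $\varphi_a=\varphi\circ\clip_a-\varphi\circ\clip_{a/2}$. Then $\sum_a\varphi_a$ is within $\gamma/n$ of $\varphi$. Each $\varphi_a$ is $a$-Lipschitz, is bounded by $a^2$, and vanishes on $[-a/2,a/2]$.

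Select each scale $a$ independently with probability $p_a=1\wedge(a^2/\gamma)$. For a selected scale, let $\bar z_a$ be the mean of $\lceil C\gamma^{-2}a^{-2}\log(n/\gamma)\rceil$ fresh signs. Output the sum of $\varphi_a(\bar z_a)/p_a$ over the selected scales. The expected number of signs is as claimed.

Each summand is bounded by $1$, and $|\bar z_a-z|\le\gamma a$ except with probability $(\gamma/n)^3$. Projecting each $\bar z_a$ onto this interval changes the bias and mean squared error by $O(\gamma/n)$. After projection, scales $a>4|z|$ contribute zero, and every other scale contributes bias and variance at most $\gamma a^2$. These terms sum to $O(\gamma z^2)$.
\end{proof}

From now on $\gamma=e^{-C_1/\eps}$, where the large constant $C_1$ is chosen last. Call an estimate at position $i$ \emph{fine} if, given the sequence, its bias and mean squared error are at most $\poly\cdot\gamma(c_i+1/n)$.

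Suppose that $\varphi(0)=\varphi'(0)=0$ and $|\varphi''|\le\poly$. Lemma~\ref{lem:second} gives a fine estimate of $\varphi(z_i)$. Averaging over $\lceil1/\gamma\rceil$ fresh tokens from $M_v$, where $v=x_{1:i-1}$, gives a fine estimate of $\E_{a\sim M_v}\varphi(z_v(a))$. By Taylor's theorem, fineness survives applying a function whose first two derivatives are bounded by $\poly$. If each token was drawn from a law bounded by $3M_v$, computing such estimates at all positions takes an expected
\begin{equation}\label{eq:cost}
O\bigl(nK\gamma^{-4}\log^2(n/\gamma)\bigr)\le e^{O(1/\eps)}\,nK\log^2n
\end{equation}
queries.

\subsection{Estimator construction}\label{ssec:construct}

\textbf{Blocks.} Put $\eta=h^2$. From a given prefix, continue the sequence according to $M$, computing independent fine estimates $\widehat c_i$ of $c_i$. Sums below start at the first new position. Let $T_-$ and $T_+$ be the first positions at which $\sum c_i$ exceeds $\eta^2/2$ and $\eta^2$, respectively. Let $\widehat T$ be the first position at which $\sum\widehat c_i$ exceeds $3\eta^2/4$. All three are capped at $n$.

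For any fixed sequence, $\sum_{i\le T_+}(c_i+1/n)\le4$. Kolmogorov's inequality shows that, for independent fine estimates,
\begin{equation}\label{eq:partial}
\Pr\bigl(\text{some partial sum up to }T_+\text{ has error above }\gamma^{1/4}\bigr)\le\poly\cdot\gamma^{1/2}.
\end{equation}
Let $T$ be the projection of $\widehat T$ onto $[T_-,T_+]$. This is a stopping time, and $T=\widehat T$ except with probability $\poly\cdot\gamma^{1/2}$. The new positions up to $T$ form a \emph{block}, and those before $T$ are its \emph{inner} positions. The $c_i$ sum to at most $\eta^2$ over the inner positions. Unless $T=n$, they sum to more than $\eta^2/2$ over the block.

Define $\Delta^0=\sum_{i<T}z_i$ and $\Delta=\clip_h(\Delta^0)$.

\begin{lemma}\label{lem:tail}
From every starting prefix, $\Pr(|\Delta^0|\ge x\eta)\le2e^{2-x}$ for all $x\ge0$.
\end{lemma}

\begin{proof}
Let $z_i'=z_i\ind(|z_i|\le\eta)$. Since $z_i$ has conditional mean zero, that of $z_i'$ is at most $q_i/\eta$ in absolute value. Using $e^u\le1+u+u^2$ for $|u|\le1$, we see that $\exp(\sum_i(\pm z_i'/\eta-2q_i/\eta^2))$ is a supermartingale for either sign. Over the inner positions, $z_i'=z_i$ and $\sum q_i\le\eta^2$. Apply the maximal inequality for nonnegative supermartingales.
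\end{proof}

\textbf{The walk.} One step of the walk appends one block, with hidden increment $\Delta$. The state also stores two estimates computed from fresh queries: $\widehat z$ of $z_T$, and $\widehat\tau\ge0$ of $\sum_{i<T}z_i^2$. By Hoeffding's inequality and \eqref{eq:partial}, we can make both accurate to $\eps^3/m$ except with probability $\eps/m$. We then clip $\widehat z$ to $|\widehat z|\le1-\eps^2$. Once the sequence is complete, the walk idles with $\Delta=0$. Set
\[
k^*=\lceil5\log(1/\eps)\rceil,\quad m=\lceil4k^*/\eta^2\rceil,\quad
U=\sum_{\text{blocks}}\artanh\widehat z,\quad
\widehat B=\prod_{\text{blocks}}\sqrt{1-\widehat z^{\,2}}\;e^{-\widehat\tau/2}.
\]
The final state also stores a coin that shows heads with probability $\widehat B$.

Let $J$ be the number of blocks needed to complete the sequence, and put $\kappa=\lceil J\eta^2/4\rceil$. For $1\le k\le k^*$, let $\cE^{(k)}$ be the event that $\kappa=k$ and the coin shows heads. This event is known, since $\kappa\le k^*$ implies $J\le m$.

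\begin{lemma}\label{lem:value}
The event $\cE^{(k)}$ has probability $O(e^{-k/5})$ and width $O(\sqrt k)$ with respect to $y=0$. Moreover,
\[
\sum_{k=1}^{k^*}\E[\ind_{\cE^{(k)}}f(L)]=1-\TV(\pi,\mu)+O(\eps).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tail}, a non-idle step has conditional variance $O(\eta^2)$. On $\cE^{(k)}$ there are at most $4k/\eta^2$ such steps, which gives the width.

If $\kappa\ge k\ge2$, then $\sum_{i\le n}c_i\ge(J-1)\eta^2/2\ge J\eta^2/4>k-1$. Lemma~\ref{lem:rep} therefore gives, for all $k\ge1$,
\begin{equation}\label{eq:mass}
\E[B;\kappa\ge k]\le e^{-(k-1)/5}.
\end{equation}
Except with probability $O(\eps)$, all stored estimates are accurate and no increment is clipped. Assume this, and assume $\kappa\le k^*$. Inner positions have $|z_i|\le\eta$, and their squares sum to at most $m\eta^2$. So over all inner positions,
\[
\sum_i\bigl(|\artanh z_i-z_i|+|\log(1-z_i^2)+z_i^2|\bigr)=O(m\eta^3)=O(\eps).
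\]
If some block has $1-|z_T|\le2\eps^2$, then both $B$ and $\widehat B$ are $O(\eps)$. Otherwise each $\log(1\pm\widehat z)$ is within $\eps/m$ of $\log(1\pm z_T)$, so $L-\ell$ and $\log(\widehat B/B)$ are $O(\eps)$. In both cases, $\widehat B-B$ and $\widehat Bf(L)-Be^{-|\ell|}$ are $O(\eps)$. The remaining claims follow from Lemma~\ref{lem:rep}, \eqref{eq:mass} and $e^{-k^*/5}=\Theta(\eps)$.
\end{proof}

\begin{lemma}\label{lem:sim}
A tilted query to this walk can be simulated within total variation error $\poly\cdot\gamma^{1/4}+O(e^{-1/(2h)})$, using an expected $e^{O(1/\eps)}nK\log^2n$ prefix sampler queries.
\end{lemma}

\begin{proof}
Idle steps need no queries. For the others, let $r$ be the least odd integer above $8/h^2$. Differentiating a binomial tail shows that the majority of $r$ signs of mean $z$ has mean $b_r\psi(z)$, where
\[
\psi(z)=\int_0^z(1-x^2)^{(r-1)/2}\,\mathrm dx,\qquad b_r=\frac r{2^{r-1}}\binom{r-1}{(r-1)/2}\ge\sqrt{r/2}\ge2|t|.
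\]
Note that $\psi(0)=0$, $\psi'(0)=1$, $|\psi'|\le1$, $|\psi''|\le r$ and $|t\psi|\le\frac12$.

We propose a continuation one token at a time. At a prefix $v$, draw $a\sim M_v$, take the majority $\varsigma$ of $r$ signs of mean $z_v(a)$, and keep $a$ with probability $\frac12(1+t\varsigma/b_r)\ge\frac14$. Repeat until a token is kept. This takes an expected $O(rK)$ queries. The token kept at position $i$ has law
\[
M_v(a)\,\frac{1+t\psi(z_v(a))}{1+t\bar\psi_i}\le3M_v(a),\qquad
\bar\psi_i=\E_{a\sim M_v}\bigl[\psi(z_v(a))-z_v(a)\bigr].
\]
Cut the proposal at $T$, defined as before. The desired measure, $e^{t\Delta^0}$ times the law of the block, has density $W$ with respect to the proposed block, where
\[
\log W=\sum_{i\le T}w_i-tz_T,\qquad
w_i=\bigl[tz_i-\log(1+t\psi(z_i))\bigr]+\log(1+t\bar\psi_i).
\]
The bracketed function and its derivative vanish at zero, and its second derivative is $O(h^{-3})$. Also $|t\bar\psi_i|\le\min\{\frac12,O(h^{-3})q_i\}$. Hence $|w_i|=O(h^{-3}c_i)$, and $w_i$ has a fine estimate. For the latter, extend $\log(1+x)$ from $[-\frac12,\frac12]$ to $\mathbb R$ with bounded first and second derivatives. Position $T$ contributes the factor $(1+t\bar\psi_T)/(1+t\psi(z_T))\le3$ to $W$. Therefore
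\[
W\le3\exp(O(h^{-3}\eta^2))\le4.
\]
Accepting the block with probability $W/4$, and attaching its stored estimates, would realize the tilted oracle with $\Delta^0$ in place of $\Delta$. By Lemma~\ref{lem:tail}, this substitution costs $\E|e^{t\Delta^0}-e^{t\Delta}|=O(e^{-1/(2h)})$.

The simulation uses $\widehat T$ for $T$, fresh fine estimates for the $w_i$, and the mean of $\lceil1/\gamma\rceil$ signs for $z_T$. It clips the resulting acceptance probability to $[0,1]$. By \eqref{eq:partial} and Chebyshev's inequality, these changes cost $\poly\cdot\gamma^{1/4}$. The query count follows from \eqref{eq:cost}, even if every estimate is computed at all remaining positions.
\end{proof}

\begin{theorem}\label{thm:upper}
Problem~\ref{prob} can be solved with $e^{O(1/\eps)}\,nK\log^2n$ prefix sampler queries.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:walk} to each $\cE^{(k)}$, with $p=Ce^{-k/5}$, $s=C\sqrt k$ and $\alpha=\eps/k^2$. Then $ps/\alpha=O(1/\eps)$ uniformly in $k$. By Lemma~\ref{lem:value}, one minus the sum of the outputs is within $O(\eps)$ of $\TV(\pi,\mu)$, with probability at least $1-k^*\eps$.

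This uses at most $e^{C/\eps}$ tilted queries, where $C$ does not depend on $C_1$. Take $C_1$ large. Since $1/h=\eps^{-3}$, the errors of Lemma~\ref{lem:sim} then sum to at most $0.01$. Stop if the number of prefix queries exceeds $100$ times the bound on its expectation, and rescale $\eps$ by a constant.
\end{proof}

\subsection{Lower bound}\label{ssec:lower}

The parameters of this subsection are independent of those above. Let $\lambda=\log(nK/\eps)$, assume $n\ge C\lambda^3$, and take $\Sigma=\{0,\dots,K-1\}$.

We first build a \emph{gadget}: a random pair of laws on $\Sigma^{n'}$, where $n'=2\lfloor n/4\rfloor$, that depends on a sign $\beta$. If the data observed from a gadget have likelihoods $l_+$ and $l_-$ under the two signs, call $\zeta=(l_+-l_-)/(l_++l_-)$ its \emph{evidence}.

\begin{lemma}\label{lem:gadget}
There is a gadget with the following properties.
\begin{enumerate}
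\item[(a)] A string in the support of both laws has the same probability under both. The total probability of these shared strings has mean $\theta_0+\beta\theta_1$, where $\theta_1\ge\frac18$.
\item[(b)] Suppose an algorithm makes $Q$ adaptive queries to independent gadgets with any fixed signs. The answers can be augmented so that their evidences satisfy $\E\sum|\zeta|=O(Q\lambda^2/(nK))$.
\end{enumerate}
\end{lemma}

\begin{proof}
As in \cite{PTXZ}, both laws emit only zeros after any nonzero token.

Suppose first that $K\le C\lambda^2$. If $\beta=+1$, both laws emit only zeros. If $\beta=-1$, the first law emits a $1$ with probability $1/n'$ at each odd position, and the second does so at each even position. The shared mass is $1$ in the first case and at most $e^{-1/2}$ in the second, which proves (a). A gadget that was queried $r$ times and never returned a $1$ has $|\zeta|\le r/n'$. The expected number of $1$'s returned is at most $Q/n'$. This proves (b).

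Now let $K>C\lambda^2$, $k=\lfloor(K-1)/2\rfloor$ and $d=\lceil3\lambda\rceil$. Let $u_0,\dots,u_d$ be the extreme points of the Chebyshev polynomial $T_d$, mapped affinely to $[c/d^2,1]$. Let $w_0,\dots,w_d$ be the values at $0$ of their Lagrange basis polynomials. Then $\sum_jw_j=1$, and $\sum_jw_ju_j^l=0$ for $1\le l\le d$. The $w_j$ alternate in sign, so for small $c$,
\[
\sum_j|w_j|=T_d\Bigl(\frac{1+c/d^2}{1-c/d^2}\Bigr)\le\frac54.
\]
Independently for each $i\in[k]$, draw $j$ with probability proportional to $|w_j|/u_j$. Set $r_i=\rho u_j$ and $\varsigma_i=\operatorname{sign}w_j$, and draw a uniform sign $o_i$. Here $\rho$ is chosen so that $\E r_i=1/k$, which gives $\rho=O(\lambda^2/K)$ and $\rho\le1$. By construction,
\begin{equation}\label{eq:moments}
k\,\E[r_i;\varsigma_i=-1]\le0.1,\qquad\E[\varsigma_ir_i^l]=0\quad(2\le l\le d+1).
\end{equation}
Identify $[k]\times\{\pm1\}$ with a set of nonzero tokens. At an all-zero prefix, run Poisson clocks of rates $r_1,\dots,r_k$ for time $1/n'$. If none rings, emit $0$. If clock $i$ rings first, the first law emits $(i,o_i)$ and the second emits $(i,\beta\varsigma_io_i)$.

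With $X=\sum_ir_i$, the shared mass is $e^{-X}+\frac{1-e^{-X}}X\sum_ir_i\frac{1+\beta\varsigma_i}2$. Given $(r_i,\varsigma_i)$, the mean of $X$ is at most $2$. By Jensen's inequality, the conditional mean of $(1-e^{-X})/X$ then lies in $[0.43,1]$. Thus \eqref{eq:moments} gives $2\theta_1\ge0.9\cdot0.43-0.1>\frac14$, proving (a).

At the first query to a gadget, reveal the times and tokens of all rings up to time $t_0=1/(8\rho)$, for both laws. This record answers the first $\lfloor n't_0\rfloor$ queries. If the gadget is queried more often, reveal all its parameters. That happens for at most $Q/(n't_0)=O(Q\lambda^2/(nK))$ gadgets.

Given that index $i$ rings $l$ times in the record, the law of its data depends only on $\beta\varsigma_i$. For $l\le1$ it does not depend on $\beta\varsigma_i$ either. So the laws of the record under the two signs are at TV distance at most
\[
k\sum_{l\ge2}\Bigl|\E\Bigl[\varsigma_ie^{-2t_0r_i}\frac{(2t_0r_i)^l}{l!}\Bigr]\Bigr|
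\le k\sum_{j\ge d+2}\frac{(4t_0\rho)^j}{j!}\le k2^{-d}\le\frac1{nK}.
\]
Here we expanded the exponential and used \eqref{eq:moments}. Under either sign, the expected absolute evidence of the record is at most twice this distance. At most $Q$ records are revealed, which proves (b).
\end{proof}

\textbf{Hard instance construction.} For a small constant $c_2$ and a large constant $C_2$, set
\[
A=\min\{c_2/\eps,\ C_2\lambda\},\quad s=A\eps/c_2,\quad\omega=\sqrt A/s,\quad b=\lceil3\lambda\rceil,\quad N=\lfloor n/(4b)\rfloor.
\]
We assume $\eps\le c_2$, so $A\ge1$ and $\eps\le s\le1$. Group the first $(N+1)b$ tokens into layers $0,\dots,N$ of $b$ tokens each. They describe a path in a tree whose nodes have $J=K^b\ge(nK/\eps)^2$ outgoing edges.

Under $\mu$, each edge is chosen uniformly. The same holds for $\pi$ in layer $0$. Each edge $e$ of layers $1,\dots,N$ carries an independent $g_e\sim\mathcal N(0,s^2/N)$. There $\pi$ chooses $e$ with probability proportional to $a(g_e)$, where $a=\frac12+\Phi$ and $\Phi$ is the standard normal distribution function. With $c_0=\Phi'(0)$, define for each leaf $x$
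\[
Y_x=c_0\sum_{e\text{ above }x}g_e-\frac{c_0^2s^2}2.
\]
Given an angle $\phi$, draw conditionally independent signs $\beta_x$ with means $\frac12\cos(\omega Y_x+\phi)$. Attach an independent gadget of sign $\beta_x$ at each leaf $x$, and pad with zeros to length $n$. Call the resulting prior $\mathcal D_\phi$. Let $\phi_0=0$, and let $\phi_1$ be a half turn.

\begin{lemma}\label{lem:gap}
The means of $\TV(\pi,\mu)$ under $\mathcal D_{\phi_0}$ and $\mathcal D_{\phi_1}$ differ by at least $4\eps$. Under each prior, $\TV(\pi,\mu)$ is within $\eps/2$ of its mean with probability at least $0.99$.
\end{lemma}

\begin{proof}
Layer $0$ makes the distance an average of $J$ independent variables in $[0,1]$, so Chebyshev's inequality gives the second claim. By Lemma~\ref{lem:gadget}(a) and symmetry, the means of $1-\TV(\pi,\mu)$ differ by
\[
\theta_1\,\E\Bigl[\Bigl(1\wedge\frac{\pi(x)}{\mu(x)}\Bigr)\cos(\omega Y_x)\Bigr]
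\]
for any fixed leaf $x$. Here $\pi(x)/\mu(x)=Z^{-1}\prod_ea(g_e)$, where $Z$ is a product of $N$ independent averages of $J$ copies of $a(g_e)$. Thus $\E(Z-1)^2\le2N/J$. Also $\log a(g)=c_0g-c_0^2g^2/2+O(|g|^3)$. Replacing $\pi(x)/\mu(x)$ by $e^{Y_x}$ therefore changes the expectation by $O(\sqrt{N/J}+s^2/\sqrt N)$. This is at most $\eps$, because $s=O(\lambda\eps)$ and $N\ge C\lambda^2$.

Let $\tau=c_0^2s^2$, let $G\sim\mathcal N(0,\tau)$, and let $X$ be Cauchy with scale $\frac12$. The density of $Y_x$ relative to that of $G$ is $e^{-y/2-\tau/8}$, and $e^{-|y|/2}=\E e^{\im Xy}$. Hence
\[
\E[(1\wedge e^{Y_x})\cos(\omega Y_x)]=e^{-\tau/8}\,\E[e^{-|G|/2}\cos(\omega G)]=e^{-\tau/8}\,\E e^{-\tau(X-\omega)^2/2}.
\]
Since $\omega\ge1/s\ge1$, the event $\omega\le X\le\omega+1/s$ alone contributes at least $c/(s\omega^2)=c\eps/c_2$. Take $c_2$ small.
\end{proof}

To bound the information about $\phi$, we use the following quantity. For a smooth positive function $\Lambda$ of an angle, let $[\Lambda]$ be the root mean square of $(\log\Lambda)'$ over the circle. It is invariant under rotation, and $[\Lambda_1\Lambda_2]\le[\Lambda_1]+[\Lambda_2]$.

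\begin{lemma}\label{lem:heat}
If $G$ is Gaussian with any mean and variance $\tau$, then $[\E\Lambda(\cdot+G)]\le e^{-\tau/2}[\Lambda]$.
\end{lemma}

\begin{proof}
We may take the mean to be zero. Then $\Lambda_\tau=\E\Lambda(\cdot+G)$ solves $\partial_\tau\Lambda_\tau=\frac12\Lambda_\tau''$, so $u=(\log\Lambda_\tau)'$ solves $\partial_\tau u=\frac12u''+uu'$. Integrating over the circle gives $\partial_\tau\int u^2=-\int(u')^2$. Since $\int u=0$, Wirtinger's inequality bounds this by $-\int u^2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $\eps\le c$, $\lambda=\log(nK/\eps)$ and $n\ge C\lambda^3$. Any algorithm for Problem~\ref{prob} makes
\[
\Omega\Bigl(\frac{nK}{\eps^2\lambda^4}\min\{n,e^{c/\eps}\}\Bigr)
\]
queries in the worst case, even if $|\Sigma|=K$ and both distributions have full support.
\end{theorem}

\begin{proof}
Mix an arbitrarily small uniform component into every next-token distribution. This gives full support, and changes the distance and the law of a $Q$-query transcript arbitrarily little. So we may work with the priors above. By Lemma~\ref{lem:gap}, the transcript laws under $\phi_0$ and $\phi_1$ must be at TV distance at least $\frac12$. Suppose that $Q\le cN^2K/s^2$.

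\emph{A stronger oracle.} Answer gadget queries as in Lemma~\ref{lem:gadget}. Answer a query to $\pi$ inside layers $1,\dots,N$ by repeated \emph{trials}. A trial picks a uniform edge $e$ among those of the current layer that extend the queried prefix. It reveals $e$ and $g_e+\mathcal N(0,1)$. It accepts with probability $\frac34$ if this number is positive, and $\frac14$ otherwise. The overall acceptance probability for $e$ is $a(g_e)/2$, so the next token of the accepted edge has the correct law. All other queries carry no information.

Put $r=N/s^2$. With probability at least $0.99$, there are at most $400Q$ trials. In that case at most $N/2$ nodes receive more than $rK/8$ trials. A trial picks any given edge with conditional probability at most $1/K$. So the probability that some edge is picked more than $r$ times within the first $rK/8$ trials at its node is at most $QJ(e/8)^r$. This is at most $0.01$, since $r\ge C\lambda^2$ and $\log(QJ)=O(\lambda^2)$.

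Call a transcript \emph{regular} if every root-to-leaf path has at least $N/2$ edges in layers $1,\dots,N$ that were each observed at most $r$ times. We have shown that the transcript is regular with probability at least $0.98$.

\emph{The likelihood.} Fix a transcript, and let $\zeta_x$ be the evidence of the gadget at $x$. The algorithm's choices contribute factors to the likelihood that depend on no hidden variable. As a function of $\phi$, the likelihood is therefore proportional to
\[
\Lambda(\phi)=\widetilde\E\prod_x\Bigl(1+\frac{\zeta_x}2\cos(\omega Y_x+\phi)\Bigr).
\]
Under $\widetilde\E$, the $g_e$ are independent, and each has its Gaussian posterior given its own trial observations. An edge observed $r_e$ times has variance $1/(r+r_e)$.

On a regular transcript, each $\omega Y_x$ thus has variance at least $\omega^2c_0^2N/(4r)=c_0^2A/4$. The factor at leaf $x$ has $[\,\cdot\,]\le|\zeta_x|$. We can compute $\Lambda$ from the leaves upward, taking a Gaussian average along each edge and a product at each node. Lemma~\ref{lem:heat} and subadditivity give
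\[
|\log\Lambda(\phi_0)-\log\Lambda(\phi_1)|\le C[\Lambda]\le Ce^{-c_0^2A/8}\sum_x|\zeta_x|.
\]
The distance between the transcript laws is at most $\E_{\phi_0}[1\wedge|\log\Lambda(\phi_0)-\log\Lambda(\phi_1)|]$. By Lemma~\ref{lem:gadget}(b),
\[
\frac12\le0.02+Ce^{-c_0^2A/8}\,\frac{Q\lambda^2}{nK}.
\]
We conclude that in all cases
\[
Q\ge c\min\Bigl\{\frac{N^2K}{s^2},\ \frac{nK}{\lambda^2}\,e^{c_0^2A/8}\Bigr\}.
\]
The first term is $\Omega(n^2K/(\eps^2\lambda^4))$. If $A=C_2\lambda$, then $e^{c_0^2A/8}\ge n/\eps^2$. If $A=c_2/\eps$, then $e^{c_0^2A/8}\ge c\,e^{c/\eps}/\eps^2$. This proves the theorem.
\end{proof}

\begin{remark}[Noisy logits]
The noisy oracle of \cite{PTXZ} returns an unbiased random version of the next-token distribution, with expected $\chi^2$ divergence at most $\sigma^2$. For $0<\sigma^2\le K-1$, the empirical distribution of $\lceil(K-1)/\sigma^2\rceil$ samples is such an oracle. So Theorem~\ref{thm:lower} holds in that model with the leading factor $K$ replaced by $\sigma^2$. Conversely, one noisy query yields one sample, so Theorem~\ref{thm:upper} holds there as stated.
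\end{remark}

\section{Conclusion}

Under sample access, the second factor of $n$ in the bound of \cite{PTXZ} can be replaced by $\min\{n,e^{\Theta(1/\eps)}\}$, and up to logarithms by nothing smaller. The passage from nearly linear to quadratic complexity takes place at $\eps=\Theta(1/\log n)$.

Our bounds leave open the constant in the exponent and the logarithmic factors. They count only queries, and the constants in our estimator are too large for practical use. We also do not know whether $K$ can be replaced by $1+\sigma^2$ in Theorem~\ref{thm:upper} under noisy logit access.

\begin{thebibliography}{PTXZ26}
\bibitem[Ada25]{Adar} T.~Adar. Tight simulation of a distribution using conditional samples. arXiv:2506.18444, 2025.
\bibitem[AFL24]{AFL} T.~Adar, E.~Fischer, and A.~Levi. Improved bounds for high-dimensional equivalence and product testing using subcube queries. arXiv:2408.02347, 2024.
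\bibitem[AKO11]{AKO} A.~Andoni, R.~Krauthgamer, and K.~Onak. Streaming algorithms via precision sampling. In \emph{FOCS}, 2011.
\bibitem[Bur66]{Bur} D.~L. Burkholder. Martingale transforms. \emph{Ann. Math. Statist.}, 37, 1966.
\bibitem[CL11]{CL} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.
\bibitem[DT19]{DT} L.~Demanet and A.~Townsend. Stable extrapolation of analytic functions. \emph{Found. Comput. Math.}, 19, 2019.
\bibitem[EKPS00]{EKPS} W.~Evans, C.~Kenyon, Y.~Peres, and L.~J. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.}, 10, 2000.
\bibitem[HG02]{HG} S.~G. Henderson and P.~W. Glynn. Approximating martingales for variance reduction in Markov process simulation. \emph{Math. Oper. Res.}, 27, 2002.
\bibitem[JHW18]{JHW} J.~Jiao, Y.~Han, and T.~Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
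\bibitem[KMP23]{KMP} G.~Kumar, K.~S. Meel, and Y.~Pote. Distance estimation for high-dimensional discrete distributions. arXiv:2308.04264, 2023.
\bibitem[LNS99]{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem[PS99]{PS} R.~Pemantle and J.~E. Steif. Robust phase transitions for Heisenberg and other models on general trees. \emph{Ann. Probab.}, 27, 1999.
\bibitem[PTXZ26]{PTXZ} E.~Price, K.~Tian, Z.~Xun, and Y.~Zhu. Total variation distance estimation in autoregressive models. arXiv:2607.19510, 2026.
\bibitem[VV11]{VV} G.~Valiant and P.~Valiant. The power of linear estimators. In \emph{FOCS}, 2011.
\bibitem[WY19]{WY} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47, 2019.
\end{thebibliography}

\end{document}
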